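# A short proof of the local superlinear convergence of Broyden's method for B-differentiable equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ip and Kyparisis that Broyden's method converges locally and q-superlinearly to a zero of a Lipschitz continuous, B-differentiable function on $\mathbb R^n$, provided that the B-derivative is Lipschitz continuous and nonsingular at the zero. The proof rests on one descent inequality and does not establish linear convergence first. Under the same assumptions, it shows that every well defined Broyden sequence remaining in a fixed ball about the zero converges to it q-superlinearly, whatever the initial matrix.

*Key words:* B-differentiable functions, Broyden's method, superlinear convergence, Lyapunov function, nonlinear complementarity problems.

## 1. Introduction

This paper concerns the local convergence of Broyden's method [1] for a system of equations $F(x)=0$. For smooth $F$, its q-superlinear convergence is due to Broyden, Dennis and Moré [2]. Ip and Kyparisis [9, Theorem 4.1] extended the result to Lipschitz continuous, B-differentiable functions whose B-derivative is Lipschitz continuous and nonsingular at the solution $x^*$.

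The proof in [9], like those in [2, 5], has four stages. A bounded deterioration estimate is derived for the matrices $B_k$. An induction then gives linear convergence. A second, sharper estimate of the update is summed with the help of the linear rate. Finally, the result is converted into superlinear convergence, in [5, 9] by the criterion of Dennis and Moré [4]. The later proofs known to us, such as those of Kelley and Sachs [10] and of Lin, Ye and Zhang [12], also rely on linear convergence or on summability of the errors.

Our objectives are: (i) to replace these stages by a single inequality, and (ii) to use that inequality when the initial matrix is far from $J=\nabla F(x^*)$. Let $L$ be the Lipschitz constant of the B-derivative at $x^*$. We show that a Broyden step between two points of a fixed ball about $x^*$ decreases

$$V(x,B)=\|B-J\|_F^2+2L^2\|x-x^*\|^2$$

by at least a constant times $\|x_{k+1}-x^*\|^2/\|x_{k+1}-x_k\|^2$. Since $V$ decreases, an iteration started near $(x^*,J)$ stays near it and is well defined. Since $V\ge0$, the quotients tend to zero, and this is superlinear convergence. The inequality places no restriction on the size of $B_k-J$, which accounts for the second objective.

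Section 2 derives the one property of B-differentiable functions that we need. Section 3 gives a brief proof of the linear convergence theorem for general updates [9, Theorem 3.1]. Section 4, which does not depend on Section 3, proves the main theorem. Section 5 applies it to complementarity problems. No earlier result on quasi-Newton methods is used.

## 2. B-differentiable functions

In this section we reduce the differentiability assumptions to one inequality. Except in Section 3, $\|\cdot\|$ denotes the $l_2$ vector norm or the matrix norm it induces. The Frobenius norm and inner product are written $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$.

**Definition 2.1** [15, 17]. A function $F$ is *B-differentiable* at $x$ if there is a positively homogeneous map $BF(x):\mathbb R^n\to\mathbb R^n$ with $F(x+v)=F(x)+BF(x)v+o(\|v\|)$. The B-derivative $BF(\cdot)$ is *Lipschitz continuous at* $x^*$, with constant $L>0$, if

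$$\|BF(x)v-BF(x^*)v\|\le L\|x-x^*\|\,\|v\|$$

for all $v$ and all $x$ near $x^*$.

The following lemma is known (see [15] and [9, Lemma 2.2]). We include a direct proof.

**Lemma 2.1.** *Let $F$ be Lipschitz continuous and B-differentiable near $x^*$, and let $BF(\cdot)$ be Lipschitz continuous at $x^*$ with constant $L$. Then $J=BF(x^*)$ is linear, so that $J=\nabla F(x^*)$, and for all $x,x'$ in some ball centered at $x^*$,*

$$\|F(x')-F(x)-J(x'-x)\|\le L\max\{\|x-x^*\|,\|x'-x^*\|\}\,\|x'-x\|. \tag{2.1}$$

**Proof.** Let $s=x'-x$. The function $t\mapsto F(x+ts)$ is Lipschitz continuous on $[0,1]$, so it is the integral of its almost everywhere derivative. Where that derivative exists, it equals the right derivative $BF(x+ts)s$. Hence

$$F(x')-F(x)-Js=\int_0^1[BF(x+ts)s-Js]\,dt,$$

and bounding the integrand gives (2.1). Now put $x=x^*+tu$ and $x'=x+tv$ in (2.1), divide by $t$, and let $t\downarrow0$. This gives $J(u+v)=Ju+Jv$. Being additive and positively homogeneous, $J$ is linear. □

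If in addition $F(x^*)=0$ and $\nabla F(x^*)$ is nonsingular, then shrinking the ball yields the following condition.

**Condition (A).** $F(x^*)=0$, and (2.1) holds on $\Omega=\{x:\|x-x^*\|\le\rho\}$, where $J$ is a nonsingular matrix, $L,\rho>0$, and

$$L\rho\le\sigma/8,\qquad \sigma=1/\|J^{-1}\|.$$

Under (A), applying (2.1) to the pair $x^*,x$ gives

$$\|F(x)\|\ge(\sigma-L\rho)\|x-x^*\|\ge\tfrac78\sigma\|x-x^*\|,\qquad x\in\Omega. \tag{2.2}$$

In particular, $x^*$ is the only zero of $F$ in $\Omega$.

## 3. Linear convergence of quasi-Newton methods

In this section $\|\cdot\|$ is any vector norm or its subordinate matrix norm, and $|||\cdot|||$ is any norm on matrices. We write $x_+=x-B^{-1}F(x)$, $e=\|x-x^*\|$ and $e_+=\|x_+-x^*\|$.

The next theorem is [9, Theorem 3.1], which extends results in [2, 6]. We omit its assumption that $F$ is locally Lipschitz continuous, since it is not needed. The idea is the classical one, but a monotone function takes the place of the induction and its constants.

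**Theorem 3.1.** *Let $F$ be B-differentiable at $x^*$ with $F(x^*)=0$, and let $B_*$ be a nonsingular matrix such that*

$$\|v-B_*^{-1}BF(x^*)v\|\le r_*<1\quad\text{whenever }\|v\|=1. \tag{3.1}$$

*Let $U$ be a set-valued update defined on a neighborhood $N$ of $(x^*,B_*)$ in which the matrices are nonsingular. Suppose that for some $\alpha_1,\alpha_2\ge0$ and $p\in(0,1]$, all $(x,B)\in N$ and $B_+\in U(x,B)$ satisfy*

$$|||B_+-B_*|||\le|||B-B_*|||+\bigl(\alpha_1|||B-B_*|||+\alpha_2\bigr)\max\{e,e_+\}^p. \tag{3.2}$$

*Then, for each $r\in(r_*,1)$, there is a neighborhood of $(x^*,B_*)$ such that every sequence*

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}\in U(x_k,B_k),$$

*started in it satisfies $\|x_{k+1}-x^*\|\le r\|x_k-x^*\|$ for all $k$, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.*

**Proof.** Let $z=B_*^{-1}F(x)$. By B-differentiability and (3.1), $\|x-x^*-z\|\le r_*e+o(e)$, so $\|z\|\le2e$ near $x^*$. Since

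$$x_+-x^*=(x-x^*-z)+(I-B^{-1}B_*)z,$$

there is a neighborhood $W\subset N$ of $(x^*,B_*)$ on which $e_+\le re$, $|||B-B_*|||\le1$, and $B^{-1}$ is bounded. Choose $c>0$ with $c(1-r^p)\ge\alpha_1+\alpha_2$, and set $\Phi(x,B)=|||B-B_*|||+ce^p$. On $W$, (3.2) gives

$$\Phi(x_+,B_+)\le|||B-B_*|||+(\alpha_1+\alpha_2+cr^p)e^p\le\Phi(x,B).$$

For small $\eta>0$, the set $\{\Phi\le\eta\}$ is a neighborhood of $(x^*,B_*)$ contained in $W$. The iteration therefore never leaves it, and all the assertions follow. □

## 4. Broyden's method

In this section we prove the main theorem. Broyden's method is the iteration

$$s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k, \tag{4.1}$$

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^{\mathrm T}}{s_k^{\mathrm T}s_k},\qquad y_k=F(x_{k+1})-F(x_k). \tag{4.2}$$

It stops if $F(x_k)=0$, and it is *well defined* if every $B_k$ it uses is nonsingular. As usual, reaching $x^*$ in finitely many steps counts as q-superlinear convergence.

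We write $(x,B)\mapsto(x_+,B_+)$ for one step, with $s\ne0$ and $y$ as above, and put $e=\|x-x^*\|$ and $e_+=\|x_+-x^*\|$. Recall that

$$V(x,B)=\|B-J\|_F^2+2L^2e^2.$$

**Lemma 4.1.** *Assume* (A). *Every Broyden step with $x,x_+\in\Omega$ satisfies*

$$V(x_+,B_+)\le V(x,B)-\frac{\sigma^2}{8}\,\theta^2,\qquad\text{where }\theta=\frac{e_+}{\|s\|}. \tag{4.3}$$

**Proof.** Since $Bs=-F(x)$, we have $B_+-B=F(x_+)s^{\mathrm T}/\|s\|^2$, a matrix of Frobenius norm $t=\|F(x_+)\|/\|s\|$. Since $B_+s=y$, (2.1) gives

$$\langle B_+-J,\,B_+-B\rangle=\frac{F(x_+)^{\mathrm T}(y-Js)}{\|s\|^2}\le tL\max\{e,e_+\}.$$

Expanding the squared norm of $B-J=(B_+-J)-(B_+-B)$, and using $2ta\le\frac12t^2+2a^2$, we obtain

$$\|B_+-J\|_F^2-\|B-J\|_F^2\le2tL\max\{e,e_+\}-t^2\le2L^2(e^2+e_+^2)-\tfrac12t^2. \tag{4.4}$$

Adding $2L^2(e_+^2-e^2)$ yields

$$V(x_+,B_+)-V(x,B)\le4L^2e_+^2-\tfrac12t^2.$$

Now $Le_+=L\|s\|\theta\le2L\rho\theta\le\frac14\sigma\theta$, while $t\ge\frac78\sigma\theta$ by (2.2). The right side is thus at most $(\frac14-\frac{49}{128})\sigma^2\theta^2\le-\frac18\sigma^2\theta^2$. □

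Part (1) of the next theorem is Theorem 4.1 of Ip and Kyparisis [9].

**Theorem 4.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous and B-differentiable on an open convex set containing $x^*$. Suppose that $BF(\cdot)$ is Lipschitz continuous at $x^*$, that $F(x^*)=0$, and that $J=\nabla F(x^*)$ is nonsingular. More generally, suppose that* (A) *holds. Then:*

(1) *There are $\varepsilon,\delta>0$ such that, whenever $\|x_0-x^*\|\le\varepsilon$ and $\|B_0-J\|\le\delta$, the iteration* (4.1)–(4.2) *is well defined and $\{x_k\}$ converges q-superlinearly to $x^*$.*

(2) *Whatever $B_0$ is, if the iteration is well defined and $\{x_k\}$ remains in the ball $\Omega$ of* (A), *then $\{x_k\}$ converges q-superlinearly to $x^*$.*

**Proof.** By Lemma 2.1 we may assume (A). We prove (2) first. If the iteration stops, it stops at $x^*$ by (2.2). Otherwise, summing (4.3) gives

$$\sum_{k\ge0}\theta_k^2\le 8V(x_0,B_0)/\sigma^2, \tag{4.5}$$

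so $\theta_k\to0$. Since $e_{k+1}=\theta_k\|s_k\|\le\theta_k(e_k+e_{k+1})$, we have $e_{k+1}/e_k\le\theta_k/(1-\theta_k)$ for large $k$. Thus $e_{k+1}/e_k\to0$, and in particular $e_k\to0$.

For (1), note that $x_+=x-B^{-1}F(x)$ is defined near $(x^*,J)$ and tends to $x^*$ as $(x,B)\to(x^*,J)$. Hence there is $\eta>0$ such that $V(x,B)\le\eta$ implies that $B$ is nonsingular and $x,x_+\in\Omega$. By (4.3), it then also implies $V(x_+,B_+)\le\eta$. An iteration with $V(x_0,B_0)\le\eta$ is therefore well defined and remains in $\Omega$, so (2) applies. It suffices to take $n\delta^2+2L^2\varepsilon^2\le\eta$. □

Applying part (2) to a tail of the sequence gives the following.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, every well defined Broyden sequence that converges to $x^*$ does so q-superlinearly.* □

Estimate (4.4) is classical in substance. Measuring the progress of the update in the Frobenius norm goes back to [2], and related estimates appear in Moré and Trangenstein [14], Griewank [7], and Li and Fukushima [11]. The formula for $t$ is also standard (see Mannel [13]). Potential functions of the matrix are familiar from Byrd and Nocedal [3], and adding a term to a potential to absorb a perturbation is a common device.

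The difference lies in how the error terms of (4.4) are handled. The usual argument sums them over $k$, so it must know beforehand that the errors are summable, and this is why linear convergence is proved first. In Lemma 4.1 they are absorbed within each step, $e^2$ by the second term of $V$ and $e_+^2$ by $t^2$. Nothing about the sequence needs to be known in advance. We have not found part (2) or Corollary 4.1 in the literature, where such conclusions are usually drawn from the extra hypothesis $\sum_k\|x_k-x^*\|<\infty$. Part (2) does not assert that an arbitrary $B_0$ keeps the iterates in $\Omega$ or the matrices nonsingular.

Two refinements, not needed above, follow with little work.

**Remark 4.1.** One may take $\eta=2L^2\rho^2$. Indeed, $V(x,B)\le2L^2\rho^2$ gives $x\in\Omega$ and $\|B-J\|\le\sigma/4$, so that $\|B^{-1}\|\le4/(3\sigma)$. The identity

$$B(x_+-x^*)=(B-J)(x-x^*)-[F(x)-J(x-x^*)]$$

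then gives $e_+\le\frac4{3\sigma}(\frac\sigma4+\frac\sigma8)e=e/2$. Thus, if $V_0=V(x_0,B_0)\le2L^2\rho^2$, we have $\|s_k\|\le\frac32e_k$ and $e_{k+1}/e_k\le\frac32\theta_k$. By (4.5) and the arithmetic-geometric mean inequality,

$$\|x_k-x^*\|\le\Bigl(\frac{18V_0}{\sigma^2k}\Bigr)^{k/2}\|x_0-x^*\|,\qquad k\ge1.$$

Rates of this form were obtained for differentiable $F$ in [12].

**Remark 4.2.** Qi [16] showed that superlinear convergence of Broyden's method does not require strong differentiability at the solution. The present proof also gives a result of this kind. In (A), replace (2.1) by the one-point bound $\|F(x)-J(x-x^*)\|\le\frac13L\|x-x^*\|^2$ on $\Omega$. Then (2.2) still holds, and $V(x,B)\le2L^2\rho^2$ still implies $e_+\le e/2$. For such a step $\|s\|\ge e/2$, so

$$\|y-Js\|\le\tfrac13L(e^2+e_+^2)\le Le\|s\|.$$

This is all that Lemma 4.1 needs from (2.1), so part (1) of Theorem 4.1 remains true. We make no such claim for part (2).

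## 5. Application to nonlinear complementarity problems

In this section we verify (A) for the two reformulations considered in [9]. The nonlinear complementarity problem asks for $x\ge0$ with $F(x)\ge0$ and $x^{\mathrm T}F(x)=0$. Following Pang [15] and Harker and Xiao [8], let

$$H(x)=\min(x,F(x)),\qquad G(z)=F(z^+)+z^-,$$

where $z^+=\max(z,0)$ and $z^-=\min(z,0)$ componentwise. If $x^*$ solves the problem, then $H(x^*)=0$ and $G(z^*)=0$, where $z^*=x^*-F(x^*)$. Define

$$\alpha=\{i:x_i^*>0\},\qquad\beta=\{i:x_i^*=F_i(x^*)=0\},\qquad\gamma=\{i:F_i(x^*)>0\}.$$

**Theorem 5.1.** *Let $F$ be Fréchet differentiable near a solution $x^*$, and let $\nabla F(\cdot)$ be Lipschitz continuous at $x^*$. Put $M=\nabla F(x^*)$, and suppose that $M_{\alpha\alpha}$ is nonsingular.*

(1) *If the rows of $M$ indexed by $\beta$ are those of the identity, then $H$ satisfies* (A) *at $x^*$.*

(2) *If the columns of $M$ indexed by $\beta$ are those of the identity, then $G$ satisfies* (A) *at $z^*$.*

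*Accordingly, Theorem 4.1 and Corollary 4.1 apply to the iterates $x_k$ for $H$ in the first case, and to the iterates $z_k$ for $G$ in the second.*

**Proof.** The derivative of $F$ is bounded near $x^*$, so Lemma 2.1 applies. Thus $g(x)=F(x)-F(x^*)-M(x-x^*)$ satisfies (2.1) with $J=0$.

In case (1), for $x$ near $x^*$,

$$H_i(x)=\begin{cases}(M(x-x^*))_i+g_i(x),&i\in\alpha,\\ x_i+\min\{0,g_i(x)\},&i\in\beta,\\ x_i,&i\in\gamma.\end{cases}$$

Since $\min\{0,\cdot\}$ is nonexpansive, $H$ satisfies (2.1) with the matrix $J$ whose rows in $\alpha$ are those of $M$ and whose other rows are those of the identity.

In case (2), let $J$ be formed in the same way from columns. Using $z_j^++z_j^-=z_j$ for $j\in\beta$, we obtain for $z$ near $z^*$

$$G(z)=F(x^*)+z^-+M(z^+-x^*)+g(z^+)=J(z-z^*)+g(z^+).$$

The map $z\mapsto z^+$ is nonexpansive and sends $z^*$ to $x^*$, so $G$ satisfies (2.1) at $z^*$.

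In both cases $\det J=\det M_{\alpha\alpha}\ne0$, and shrinking the ball gives (A). □

The assumptions are those of [9, Theorems 5.2 and 5.4], and the conditions on $\beta$ are vacuous at a nondegenerate solution. The computations in [9] start from $B_0=I$, which need not be close to $J$, so the local theorem does not cover them. Corollary 4.1 shows that, in exact arithmetic, any such run that converges to a zero satisfying the assumptions of Theorem 5.1 does so q-superlinearly.
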